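\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Hidden Convexity of AC Overvoltage Control and Its Asymptotically Sharp Loading Threshold on Radial Feeders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the least-cost removal of overvoltages by active power curtailment and reactive power absorption, under the exact single-phase AC power flow equations. The cost is a separable quadratic, and the constraints are upper voltage limits and inverter ranges. We prove that on a radial feeder this nonconvex problem becomes a convex program when each control is replaced by its square, provided that $\rho>2\vartheta+O(\vartheta^2)$. Here $\vartheta$ measures the loading, and $\rho$ measures how far the impedances are from being purely reactive or purely resistive. The condition is explicit and involves neither the number of buses nor the cost weights. Under it, the second-order cone relaxation is inexact in every feasible instance that needs control. The constant 2 is optimal: with any smaller constant the problem is NP-hard, even at arbitrarily light loading. Convexity extends to meshed networks under a stronger condition. On radial feeders that meet our condition, an online exponential barrier method started at a strictly safe point is safe at every step. Given the AC Jacobian, it reaches the global optimum to any prescribed accuracy, at an exponential rate independent of the network size. Jacobian errors with a known relative bound preserve safety, and small errors raise the cost only to second order.
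\end{abstract}

\begin{IEEEkeywords}
Hidden Convexity, AC Optimal Power Flow, Barrier Method, Distribution Systems, Voltage Control
\end{IEEEkeywords}

\section{Introduction}

Overvoltage often limits how much solar power a distribution feeder can export. Inverters can remove it quickly by curtailing active power and absorbing reactive power. The operator wants the cheapest such action, and wants to reach it without crossing a voltage limit on the way.

This is an optimal power flow (OPF) problem, and the standard route to a global solution is convex relaxation \cite{low}. On radial networks, the second-order cone (SOCP) relaxation is exact under several sets of conditions. They use costs that penalize losses or imports, and they allow loads to be over-satisfied \cite{farivar}, require that upper voltage limits do not bind \cite{gan}, or shrink the feasible set \cite{nick,liu}. The absence of spurious local optima is derived in \cite{zhou} from an exactness condition of this kind.

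Curtailment falls outside these results, since its cost rewards generation and its upper limits bind by design (see also \cite{christakou}). For general OPF on trees, feasibility is already NP-hard \cite{lehmann}. The scheme of \cite{bienstock} returns an $\epsilon$-feasible point in time polynomial in $1/\epsilon$, but says nothing about what a local method will find.

Online methods use voltage measurements in place of a full model. Their guarantees concern a linearized problem \cite{pursuit}, a local optimum \cite{colot}, or a neighborhood of the KKT points \cite{dong}. Our starting point is the online exponential barrier method of Zhang and Zhang \cite{zz}. For linearized power flow they study safety at convergence and a local rate, and they leave global convergence open. Their safety analysis has four ingredients: only upper limits are imposed, actions only reduce injections, the cost is a diagonal homogeneous quadratic, and the voltage sensitivities are positive.

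In this work, we show that the same four ingredients make the \emph{exact AC problem} convex. On a radial feeder that satisfies an explicit loading condition, each squared voltage is concave in the actions but convex in their squares, in which the cost is linear (Theorem \ref{t:convex}). Nothing is relaxed or restricted, and the SOCP relaxation has a positive gap on all of these instances. Positivity of the AC Jacobian at the uncontrolled point is necessary for this convexity, and at light loading it is sufficient up to a second-order margin (Theorem \ref{t:criterion}). As the loading tends to zero, our condition marks the exact boundary: just beyond it the problem is NP-hard and can have exponentially many isolated minimizers (Theorem \ref{t:hard}). Under the same condition, we obtain an online barrier method that is safe at every step and, with an accurate Jacobian, converges globally at a rate independent of the network size (Theorems \ref{t:opt}--\ref{t:rate}). Lower voltage limits, line limits and unbalanced phases are not treated.

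Squaring the variables is a classical device for quadratic programs with sign-constrained coefficients \cite{szhang,kim}. AC voltages are not quadratic in the injections, and our main task is to bound their exact curvature by their own gradient, uniformly over all trees. General algorithms for hidden convex problems are given in \cite{fatkhullin}. They assume a change of variables with a Lipschitz inverse, which fails for squaring at zero.

Section \ref{s:model} sets up the model, and Section \ref{s:alg} describes the algorithm. Section \ref{s:theory} proves convexity, safety and convergence. Section \ref{s:sharp} examines the range and sharpness of the condition, and Section \ref{s:end} concludes.

\section{Modeling and Problem Formulation}
\label{s:model}

\subsection{Modeling of distribution systems}

The feeder is a tree with slack bus $0$ and other buses $N=\{1,\dots,n\}$. Branches at the slack bus do not interact, so we let bus $1$ be its only neighbor. Line $e\in N$ joins bus $e$ to its parent $e^-$ and has impedance $z_e=r_e+\jj x_e\neq0$, with $r_e,x_e\ge0$. We write $e\preceq j$ if line $e$ is on the path from $0$ to $j$, and $e\prec j$ if also $e\ne j$.

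Inequalities, moduli, powers and products of vectors are entrywise, as are inequalities and moduli of matrices. For complex numbers, $\ip{z}{z'}=\re(\bar zz')$. Define the subtree sum $(\Sigma w)_e=\sum_{j\succeq e}w_j$ and
\[
Z_{ij}=R_{ij}+\jj X_{ij}=\sum_{e\preceq i,j}z_e,\qquad D_{ij}=\sum_{e\preceq i,j}|z_e|,
\]
with $Z_{i0}=0$. Then $D>0$, $|Z|\le D$, and
\begin{equation}
(Dw)_i=\sum_{e\preceq i}|z_e|(\Sigma w)_e,\qquad D_{ie}\le D_{ij}\ \text{ if } e\preceq j.
\label{e:D}
\end{equation}

Let $s_j$ be the complex injection and $v_j=|V_j|^2$ the squared voltage at bus $j$, with $v_0=1$. Let $S_e$ be the power leaving bus $e$ toward its parent, and $\ell_e$ the squared current. The exact power flow equations are \cite{baran}
\begin{subequations}\label{e:pf}
\begin{align}
S_e&=(\Sigma s)_e-\textstyle\sum_{f\succ e}z_f\ell_f,\label{e:pf1}\\
v_e&=v_{e^-}+2\ip{z_e}{S_e}-|z_e|^2\ell_e,\label{e:pf2}\\
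\ell_e&=|S_e|^2/v_e.\label{e:pf3}
\end{align}
\end{subequations}
The uncontrolled injection $s^0=p^0+\jj q^0$ includes loads and available generation. An action $u=(u^p,u^q)\in\U=[0,\bar u]\subset\R^{2n}$ changes it to $s=s^0-u^p-\jj u^q$. This sign convention is opposite to that of \cite{zz}. The index $a$ runs over the $2n$ controls, and $\bar u_a=0$ means that control $a$ is absent. Put $Y_e=S_e/v_e$ and $L_e=|z_e||Y_e|^2$.

\smallskip\noindent\textbf{Assumption 1}: The feeder operates on a solution of \eqref{e:pf} that is continuous in $u\in\U$. For all $u\in\U$ and $i\in N$,
\[
v_i\ge\underline v>0,\qquad \sum_{e\preceq i}|z_eY_e|\le\theta,\qquad (DL)_i\le\theta^2,
\]
where $\tau:=2\theta+4\theta^2<1$.\smallskip

Since $|z_eY_e|=|V_e-V_{e^-}|/|V_e|$, the number $\theta$ bounds the total relative voltage change along a path. The last inequality bounds the effect of losses.

The assumption can be checked from the data by the fixed-point method of \cite{bolognani,wang}. Suppose that $\theta\le1/4$ and $\|D|s|\|_\infty\le\theta/(1+\theta)^2$ on $\U$. Then
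\begin{equation}
V\mapsto\one+Z\,\overline{(s/V)}
\label{e:zbus}
\end{equation}
maps the ball $\|V-\one\|_\infty\le\theta/(1+\theta)$ into itself with Lipschitz constant $\theta$. Its fixed point is continuous in $u$ and has $v\ge\underline v=(1+\theta)^{-2}$ and $|Y|\le\Sigma|s|/\underline v$. Both remaining bounds then follow from \eqref{e:D}.

We write $B(u)=-\partial v/\partial u\in\R^{n\times2n}$ for the AC sensitivity matrix. It exists by Lemma \ref{l:deriv}.

\subsection{Optimal voltage control}

For a diagonal matrix $Q$ with positive diagonal, let $\|u\|_Q^2=u^TQu$. The problem is
\begin{equation}
\underset{u\in\U}{\text{minimize}}\ \ c(u)=\tfrac12\|u\|_Q^2\quad\text{subject to}\ \ v(u)\le\bar v .
\label{e:opf}
\end{equation}
An action is \emph{safe} if $v(u)\le\bar v$, and \emph{strictly safe} if $v(u)<\bar v$. Throughout, $u=0$ is unsafe and some action is safe.

We describe the impedance angles, the reverse flows and the control range by
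\begin{gather*}
\rho_p=\min_j\frac{R_{jj}}{D_{jj}},\qquad
\theta_p=\max_j\sum_{e\preceq j}\frac{|z_e|\,(\Sigma p^0)_e^+}{\underline v},\\
\omega=\|D\max(\bar u^p,\bar u^q)\|_\infty/\underline v,
\end{gather*}
where $w^\pm=\max(\pm w,0)$. Define $\rho_q$ and $\theta_q$ in the same way from $X$ and $q^0$. By passing to the last common ancestor of two buses, $R\ge\rho_pD$ and $X\ge\rho_qD$. The two summary parameters are
\[
\rho=\min\{\rho_p,\rho_q\},\qquad\vartheta=\max\{\theta,\theta_p,\theta_q,\omega\}.
\]

\section{Algorithm}
\label{s:alg}

Following \cite{zz}, we move the voltage limits into an augmented cost,
\begin{equation}
\tilde c(u)=c(u)+\Phi(v(u)),\quad\Phi(v)=\sum_i\frac{\alpha_i}{\beta}e^{\beta(v_i-\bar v_i)},
\label{e:aug}
\end{equation}
with $\alpha\ge0$ and $\beta>0$. We also allow $\beta=\infty$, meaning that $\Phi$ is $0$ on $\{v\le\bar v\}$ and $+\infty$ elsewhere. In both cases $\Phi$ is nonnegative, convex and nondecreasing.

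At the current action $u$, the controller measures $v(u)$ and holds an estimate $\hat B\ge0$ such that
\begin{equation}
\hat B\le B(u)\le\kappa\hat B
\label{e:err}
\end{equation}
for a known $\kappa\ge1$. This error bound is entrywise, whereas \cite{zz} uses a norm bound. The voltages after a move $h$ are predicted by the convex function
\[
\hat v(h)=v(u)-\hat Bh^++\kappa\hat Bh^- .
\]
Algorithm \ref{alg} minimizes the predicted augmented cost, in the manner of inner approximation methods \cite{marks}. Each step is a convex program, and a quadratic program if $\beta=\infty$.

\begin{algorithm}
\caption{Online Exponential Barrier Method under AC Power Flow}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input 1}: Limit $\bar v$, weights $Q$, accuracy $\epsilon\in[0,1]$, bound $\kappa$
\STATE \textbf{Input 2}: Action $u(0)$ with $v(u(0))\le\bar v-\nu\one$, $\nu>0$
\STATE \textbf{(s1)} Set $c_0=c(u(0))$. If $\epsilon=0$, set $\beta=\infty$. Otherwise set $\beta=\log(2n/\epsilon)/(\epsilon\nu)$ and $\alpha_i=2\beta c_0$
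\FOR{$k=0,1,2,\dots$}
\STATE \textbf{(s2)} Measure $v(u(k))$ and obtain $\hat B$ satisfying \eqref{e:err}
\STATE \textbf{(s3)} Apply the minimizer $u(k+1)$ of $c(u)+\Phi(\hat v(u-u(k)))$ over $u\in\U$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\beta<\infty$ and an exact Jacobian, we also analyze the \emph{gradient variant}, which replaces (s3) by
\begin{equation}
u(k+1)=\operatorname{Proj}_\U\big[u(k)-\eta Q^{-1}\nabla\tilde c(u(k))\big].
\label{e:grad}
\end{equation}
This is a diagonally scaled AC version of the update in \cite{zz}, with all barriers present. We take $\eta\in(0,1]$ small enough that $Q/\eta-\nabla^2\tilde c$ is positive semidefinite on $\U$.

\section{Optimality analysis and safety guarantee}
\label{s:theory}

We first establish convexity and identify its cause. We then turn to the barrier weights, safety and the convergence rate. Define $\bar B=\frac{2}{1-\tau}[D\ \ D]$ and
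\begin{gather*}
\gamma=\min\{(1-\tau)\rho_p-2\theta_p,\ (1-\tau)\rho_q-2\theta_q\},\\
\chi=\Big(\frac{1+\sqrt8\,\theta}{1-\tau}\Big)^2-1,\qquad\sigma=\gamma-2\omega\chi .
\end{gather*}

\noindent\textbf{Assumption 2}: $\sigma>0$.\smallskip

Note that $\sigma\le\gamma\le1$. Assumption 2 holds whenever $\vartheta\le1/4$ and
\begin{equation}
\rho>\frac{2\vartheta(1+\sqrt8\,\vartheta)^2}{(1-2\vartheta-4\vartheta^2)^3}=2\vartheta+O(\vartheta^2).
\label{e:simple}
\end{equation}

\begin{theorem}\label{t:convex}
(Hidden convexity) Under Assumptions 1--2:
\begin{enumerate}
\item[(a)] Each $v_i$ is concave in $u$, and $\sigma\bar B\le B(u)\le\bar B$ on $\U$.
\item[(b)] Each entry of $v(u)+\sigma\bar Bu$ is convex in $y=u^2$. Hence each $v_i$ is strictly convex in $y$.
\item[(c)] Problem \eqref{e:opf} is a convex program in $y$. It has exactly one local minimizer $u^*$.
\item[(d)] The SOCP relaxation, which replaces \eqref{e:pf3} by $\ell_e\ge|S_e|^2/v_e$, has value strictly below $c(u^*)$.
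\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemmas \ref{l:tree}--\ref{l:curv} below. Part (a) follows from Lemma \ref{l:deriv}, because $\gamma\ge\sigma>0$.

For (b), take $u$ in the relative interior of $\U$. Consider a straight line in $y$ along which $u=\sqrt y$ has velocity $h$. The acceleration of $u_a$ is then $-h_a^2/u_a$. So the second derivative of $v_i+\sigma(\bar Bu)_i$ along this line is
\begin{equation}
h^T\nabla^2v_i\,h+\sum_a(B_{ia}-\sigma\bar B_{ia})\frac{h_a^2}{u_a},
\label{e:chain}
\end{equation}
where absent controls are omitted. By \eqref{e:lower}, $B_{ia}-\sigma\bar B_{ia}\ge A_a+2\omega\chi\bar B_{ia}$, so \eqref{e:chain} is nonnegative by Lemma \ref{l:curv}. Convexity extends to the boundary by continuity. Adding the strictly convex function $-\sigma(\bar B\sqrt y)_i$ gives strict convexity of $v_i$.

For (c), the cost is linear in $y$, so every local minimizer is global. If there were two, their midpoint in $y$ would be optimal, nonzero and strictly safe. Shrinking it slightly would lower the cost, a contradiction.

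For (d), equation \eqref{e:pi} gives $\pi_1\ge|z_1|^2>0$ for every target bus $i$. Thus a small slack $\zeta_1>0$ at $u^*$ strictly lowers all voltages and is feasible for the relaxation. Since $u^*\ne0$, we can then shrink $u^*$ and lower the cost.
\end{proof}

The first lemma is the source of the independence from $n$. It is a tree version of the 3G inequality of potential theory \cite{cranston}.

\begin{lemma}\label{l:tree}
Let $T_{ef}=2|z_eY_e|\,1_{e\preceq f}+2L_eD_{ef}$. Under Assumption 1,
\[
D\diag(L)D\le2\theta^2D,\qquad DT\le\tau D .
\]
Hence $T$ has spectral radius at most $\tau$, and $K=\sum_{k\ge0}T^k$ satisfies $DK\le\frac1{1-\tau}D$ and $D(K-I)\le\frac\tau{1-\tau}D$.
\end{lemma}

\begin{proof}
The paths to $i$ and to $f$ each share an initial segment with the path to $e$. The shorter segment lies on both paths, so $\min(D_{ie},D_{ef})\le D_{if}$. Therefore $D_{ie}D_{ef}\le D_{if}(D_{ie}+D_{fe})$. Multiplying by $L_e$ and summing gives the first bound. By \eqref{e:D}, $\sum_{e\preceq f}D_{ie}|z_eY_e|\le\theta D_{if}$, which gives the second. The rest follows by iteration, since $D>0$.
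\end{proof}

\begin{lemma}\label{l:deriv}
Under Assumption 1, the solution of \eqref{e:pf} extends smoothly near each $u\in\U$, also when a small slack $\zeta_e$ is added to the right side of \eqref{e:pf3}. Fix $u$ and $i$, and let $b_j=2D_{ij}/(1-\tau)$. There are $\pi\in\R^n$ and $\mu\in\mathbb C^n$ with $|\pi_e|\le|z_e|b_e$, $|\mu_j|\le b_j$ and
\begin{align}
\mu_j&=2Z_{ij}+2\sum_e\pi_e|Y_e|^2Z_{ej}-2\sum_{e\preceq j}\pi_eY_e,\label{e:mu}\\
\pi_f&=\ip{\mu_{f^-}}{z_f}+|z_f|^2\Big(1_{f\preceq i}+\sum_{e\succeq f}\pi_e|Y_e|^2\Big),\label{e:pi}
\end{align}
where $\mu_0=0$. Row $i$ of $B(u)$ is $(\re\mu,\im\mu)$, and $\partial v_i/\partial\zeta_e=-\pi_e$. With dots denoting derivatives along $u+th$,
\begin{equation}
-\ddot v_i=\sum_e\frac{2\pi_e}{v_e}\,|\dot S_e-Y_e\dot v_e|^2 .
\label{e:hess}
\end{equation}
Define $A=(A^p,A^q)$ by $A^p_j=\sum_{e\preceq j}\frac{2\pi_e}{v_e}(\Sigma u^p)_e$, and likewise for $q$. If $\gamma>0$, then $\pi\ge0$ and
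\begin{equation}
B_{ia}(u)\ge\gamma\bar B_{ia}+A_a\quad\text{for all }a.
\label{e:lower}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:pf1}--\eqref{e:pf2}, $S$ and $v$ are affine in $(s,\ell)$, with
\begin{gather}
v_e=1+2\sum_j\ip{Z_{ej}}{s_j}-\sum_fG_{ef}\ell_f,\label{e:aff}\\
G_{ef}=2\ip{Z_{ef^-}}{z_f}+|z_f|^21_{f\preceq e}\in[0,\,2D_{ef}|z_f|].\nonumber
\end{gather}
The Jacobian of $|S|^2/v$ with respect to $\ell$ is
\[
J_{ef}=|Y_e|^2G_{ef}-2\ip{Y_e}{z_f}1_{e\prec f},
\]
and $|z_e||J_{ef}|\le T_{ef}|z_f|$. So $J$ has spectral radius at most $\tau<1$. The implicit function theorem and the continuity in Assumption 1 give smoothness.

Consider the map $\pi\mapsto\pi'$ with $\pi'_f=G_{if}+\sum_e\pi_eJ_{ef}$. If $\mu$ is defined from $\pi$ by \eqref{e:mu}, then $\pi'_f$ is the right side of \eqref{e:pi}. Suppose that $|\pi|\le|z|b$. Since $b$ is a multiple of a row of $D$, Lemma \ref{l:tree} gives $b^TT\le\tau b^T$. Hence
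\begin{equation}
|\pi'_f-G_{if}|\le\tau|z_f|b_f,\qquad|\mu_j-2Z_{ij}|\le\tau b_j .
\label{e:near}
\end{equation}
As $2D_{ij}=(1-\tau)b_j$, we get $|\pi'|\le|z|b$ and $|\mu|\le b$.

Suppose also that $\pi\ge0$ and $\gamma>0$. Losses are nonnegative, so $\re S\le\Sigma p^0-\Sigma u^p$. Dropping the middle term of \eqref{e:mu} and using $b_e\le b_j$ for $e\preceq j$, we obtain
\[
\re\mu_j\ge(1-\tau)\rho_pb_j-2\theta_pb_j+A_j^p\ge\gamma b_j+A^p_j .
\]
In the same way $\im\mu_j\ge\gamma b_j+A_j^q$. Thus $\mu_{f^-}$ and $z_f$ both lie in the closed first quadrant, and $\pi'\ge0$. The iterates of the map, started at $0$, converge to its unique fixed point $\pi$, which inherits all these bounds.

Finally, freeze this $\pi$ and let
\[
\Lambda(s,\ell)=v_i+\sum_e\pi_e\big(\ell_e-|S_e|^2/v_e\big).
\]
At the operating point, its gradient in $\ell$ vanishes by the fixed-point equation, and its gradient in $s_j$ is $\mu_j$. On solutions, $\Lambda=v_i+\pi^T\zeta$. Differentiating once gives the first derivatives of $v_i$. Differentiating twice along $u+th$ gives \eqref{e:hess}, because the term in $\ddot\ell$ vanishes and the Hessian form of $|S|^2/v$ is $\frac2v|\dot S-Y\dot v|^2$.
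\end{proof}

The term $A$ in \eqref{e:lower} is the gain in sensitivity caused by the action. The next lemma shows that the same term is the leading part of the curvature, so the two cancel in \eqref{e:chain}.

\begin{lemma}\label{l:curv}
In the setting of Lemma \ref{l:deriv}, let $\pi\ge0$, and let $h_a=0$ whenever $u_a=0$. Then, with $0/0=0$,
\[
-h^T\nabla^2v_i\,h\le\sum_a\big(A_a+2\omega\chi\bar B_{ia}\big)\frac{h_a^2}{u_a}.
\]
\end{lemma}

\begin{proof}
Put $m=\max(u^p,u^q)$, $w=(h^p)^2/u^p+(h^q)^2/u^q$ and $W=2\omega\,b^Tw$. Then $|\dot s|^2\le mw$ and $Dm\le\omega\underline v\one$. By the Cauchy--Schwarz inequality,
\begin{equation}
(M|\dot s|)^2\le(Mm)(Mw)\quad\text{for every matrix }M\ge0 .
\label{e:cs}
\end{equation}

Let $\xi=|z||\dot\ell|$. By \eqref{e:pf1} and \eqref{e:aff}, $|\dot S-\Sigma\dot s|\le\Sigma\xi$ and $|\dot v|\le2D(|\dot s|+\xi)$. Since $\dot\ell_e=2\ip{Y_e}{\dot S_e}-|Y_e|^2\dot v_e$, we get $\xi\le T(|\dot s|+\xi)$. Therefore
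\[
\xi\le(K-I)|\dot s|,\qquad|\dot v|\le\tfrac{2}{1-\tau}D|\dot s| .
\]

We use the seminorm
\[
\|F\|^2=\sum_e\frac{2\pi_e}{v_e}|F_e|^2\le\frac2{\underline v}\sum_eb_e|z_e||F_e|^2 .
\]
If $M\ge0$ and $DM\le\lambda D$, then \eqref{e:cs} and \eqref{e:D} give
\begin{align*}
\big\|\Sigma M|\dot s|\big\|^2&\le\frac2{\underline v}\sum_j(Mw)_j\sum_{e\preceq j}b_e|z_e|(\Sigma Mm)_e\\
&\le\frac2{\underline v}\sum_jb_j(Mw)_j(DMm)_j\le\lambda^2W .
\end{align*}
Taking $M=I$ and $M=K-I$ yields $\|\Sigma\dot s\|\le\sqrt W$ and $\|\dot S-\Sigma\dot s\|\le\frac\tau{1-\tau}\sqrt W$. Next, by \eqref{e:cs} and Lemma \ref{l:tree},
\[
\|Y\dot v\|^2\le\frac{8\sum_eb_eL_e(Dm)_e(Dw)_e}{\underline v(1-\tau)^2}\le\frac{8\theta^2W}{(1-\tau)^2}.
\]
So $\dot S-Y\dot v$ is within $\epsilon_1\sqrt W$ of $\Sigma\dot s$, where $\epsilon_1=(\tau+\sqrt8\theta)/(1-\tau)$. Since $2\epsilon_1+\epsilon_1^2=\chi$, equation \eqref{e:hess} gives
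\[
-\ddot v_i\le\|\Sigma\dot s\|^2+\chi W .
\]
Finally, $(\Sigma h^p)^2\le(\Sigma u^p)\,\Sigma\big((h^p)^2/u^p\big)$, and likewise for $q$. Summing over lines gives $\|\Sigma\dot s\|^2\le\sum_aA_ah_a^2/u_a$.
\end{proof}

The coordinates $y=u^2$ do not depend on the network. Take any family of candidate topologies, impedances and loads, each satisfying Assumptions 1--2. The actions that are safe for the whole family then form a convex set in $y$. The program also stays convex if we use any cost that is convex in $y$, or add apparent power limits $(p_{av}-u^p)^2+(u^q)^2\le s_{\max}^2$ with $p_{av}\ge0$.

Assumption 2 uses worst-case parameters. For an individual feeder, convexity is decided up to a second-order margin by the signs of a single Jacobian.

\begin{theorem}\label{t:criterion}
(Positivity criterion) Let Assumption 1 hold.
\begin{enumerate}
\item[(a)] If $B_{ia}(0)<0$ and $\bar u_a>0$, then $v_i$ is not convex in $y$.
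\item[(b)] There is an absolute constant $C$ such that, if $\vartheta\le1/10$ and $B(0)\ge C\vartheta^2[D\ \ D]$ in all $2n$ columns, then every $v_i$ is convex in $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Along coordinate $a$, $v_i=v_i(0)+|B_{ia}(0)|\sqrt{y_a}+O(y_a)$. Its right derivative at $0$ is $+\infty$, which rules out convexity.

(b) All implied constants are absolute. From $v_{e^-}=v_e|1-\bar z_eY_e|^2$ we get $v_e=1+O(\vartheta)$. By \eqref{e:near}, $\pi_e/v_e=G_{ie}+O(\vartheta)|z_e|b_e$. The middle term of \eqref{e:mu} is $O(\vartheta^2)b_j$ by Lemma \ref{l:tree}. Hence
\[
\mu_j(u)=2Z_{ij}-2\sum_{e\preceq j}G_{ie}S_e(u)+O(\vartheta^2)b_j .
\]
Since $|z_f|\ell_f=v_fL_f$, replacing $S$ by $\Sigma s$ changes this by $O(b_j(DL)_j)=O(\vartheta^2)b_j$. Subtracting the same formula at $u=0$ gives
\[
\mu_j(u)=\mu_j(0)+2\sum_{e\preceq j}G_{ie}\big(\Sigma(u^p+\jj u^q)\big)_e+O(\vartheta^2)b_j .
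\]
The second term lies in the closed first quadrant and equals $A_j^p+\jj A_j^q+O(\vartheta^2)b_j$. Also $\omega\chi=O(\vartheta^2)$ and $b_j\le3D_{ij}$. So for large $C$, every $\mu_j(u)$ lies in that quadrant, and $B_{ia}(u)\ge A_a+2\omega\chi\bar B_{ia}$.

In \eqref{e:pi}, move the term $e=f$ to the left side, which becomes $(1-|z_fY_f|^2)\pi_f$. Induction from the leaves gives $\pi\ge0$. Lemma \ref{l:curv} now shows that \eqref{e:chain}, with $\sigma$ replaced by $0$, is nonnegative.
\end{proof}

Convexity survives in meshed networks if an inequality like that of Lemma \ref{l:tree} is assumed. The constant is then larger.

\begin{theorem}\label{t:mesh}
(Meshed networks) Consider a network of any topology whose power flow solutions are the fixed points of \eqref{e:zbus}, and let $M=|Z|$. Let the vector $m$ bound $\bar u^p$, $\bar u^q$ and $|s|$ on $\U$. Suppose that, for some $\theta\le1/10$ and $\xi=\theta/(1+\theta)^2$,
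\[
Mm\le\xi\one,\quad M\diag(m)M\le\xi M,\quad\re Z,\ \im Z\ge7\theta M .
\]
Then each $v_i$ is convex in $y=u^2$ on the solution with $\|V-\one\|_\infty\le\theta/(1+\theta)$.
\end{theorem}

\begin{proof}
The contraction argument at \eqref{e:zbus} gives a unique such solution, which is smooth in $u$. It satisfies $|V|^{\pm1}\le1+\theta$ and $|V_i/V_j-1|\le2\theta$. The matrix $P=(1+\theta)^2M\diag(m)$ has $\|P\|_\infty\le\theta$ and $PM\le\theta M$, so $(I-P)^{-1}M\le M/(1-\theta)$. Differentiating the fixed-point equation along $u+th$ gives
\begin{align*}
|\dot V|&\le P|\dot V|+(1+\theta)M|\dot s|,\\
|\ddot V|&\le P|\ddot V|+2(1+\theta)^2M\big(|\dot s||\dot V|+(1+\theta)m|\dot V|^2\big).
\end{align*}
Thus $|\dot V|\le\frac{1+\theta}{1-\theta}M|\dot s|$. Moreover, $\dot V$ differs from $Z\overline{(\dot s/V)}$ by at most $P|\dot V|$, and $\dot v_i=2\ip{V_i}{\dot V_i}$. So both controls at bus $j$ satisfy
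\[
B_{ia}\ge2\Big(7\theta-2\theta-\frac{\theta(1+\theta)^2}{1-\theta}\Big)M_{ij}\ge7\theta M_{ij}.
\]
Define $w$ as in Lemma \ref{l:curv}. By \eqref{e:cs}, $M\big(m(M|\dot s|)^2\big)\le\xi^2Mw$. Cauchy--Schwarz then gives $M\big(|\dot s|\,(M|\dot s|)\big)\le\xi Mw$. Therefore
\[
-\ddot v_i\le2|V_i||\ddot V_i|\le\frac{4\theta(1+\theta)^2}{(1-\theta)^3}(Mw)_i\le7\theta(Mw)_i .
\]
Hence \eqref{e:chain}, with $\sigma$ replaced by $0$, is nonnegative.
\end{proof}

We return to radial feeders and the augmented cost \eqref{e:aug}. Using Lagrange multipliers as weights goes back to the exponential multiplier method \cite{tseng}, and is done for the linearized problem in \cite{zz}. The next theorem shows that this choice gives the global optimum of the AC problem.

\begin{theorem}\label{t:opt}
(Optimality condition) Under Assumptions 1--2, for any $\alpha\ge0$ and $\beta\in(0,\infty]$, the function $\tilde c$ has a unique minimizer $u^\circ$ on $\U$, and
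\begin{equation}
\tilde c(u)-\tilde c(u^\circ)\ge\tfrac\sigma2\|u-u^\circ\|_Q^2\quad\text{for all }u\in\U .
\label{e:growth}
\end{equation}
For $\beta<\infty$, it has no other stationary point on $\U$. If a strictly safe action exists, there is $\alpha\ge0$ such that $u^\circ=u^*$ for every $\beta$.
\end{theorem}

\begin{proof}
A minimizer $u^\circ$ exists by compactness. For $t\in(0,1)$, let
\[
u_1=(1-t)u^\circ+tu,\qquad u_2=\sqrt{(1-t)(u^\circ)^2+tu^2}\ \ge u_1,
\]
and $u_3=\sigma u_1+(1-\sigma)u_2\in\U$. By Theorem \ref{t:convex}(a) and (b),
\[
v(u_3)\le v(u_2)+\sigma\bar B(u_2-u_1)\le(1-t)v(u^\circ)+tv(u).
\]
By convexity of $c$,
\[
c(u_3)\le(1-t)c(u^\circ)+tc(u)-\tfrac\sigma2t(1-t)\|u-u^\circ\|_Q^2 .
\]
Insert both bounds in $\tilde c(u^\circ)\le\tilde c(u_3)$, use that $\Phi$ is convex and nondecreasing, divide by $t$, and let $t\to0$. This proves \eqref{e:growth} and uniqueness.

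For $\beta<\infty$, the vector $g$ given by Lemma \ref{l:dir} for the pair $(u,u^\circ)$ is a feasible direction at $u$. It satisfies
\begin{equation}
\nabla\tilde c(u)^Tg=u^TQg-\nabla\Phi^TB(u)g\le\tilde c(u^\circ)-\tilde c(u),
\label{e:invex}
\end{equation}
so no $u\ne u^\circ$ is stationary.

Finally, apply Lemma \ref{l:dir} to $u^*$ and a strictly safe action. It gives a feasible direction with $v(u^*)-B(u^*)g<\bar v$, which is the Mangasarian--Fromovitz condition. So KKT multipliers $\alpha\ge0$ exist at $u^*$. Complementary slackness gives $\nabla\Phi(v(u^*))=\alpha$. Thus $u^*$ is stationary for $\tilde c$ and equals $u^\circ$.
\end{proof}

The following lemma is a quantitative form of invexity \cite{hanson}. A truncation avoids the singularity of $\sqrt y$ at zero.

\begin{lemma}\label{l:dir}
Under Assumptions 1--2, for any $u,u'\in\U$ there is $g$ such that each $\sigma g_a$ lies between $0$ and $u'_a-u_a$, and
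\[
u^TQg\le c(u')-c(u),\qquad v(u)-B(u)g\le v(u').
\]
\end{lemma}

\begin{proof}
Let $w=\min(u',u/\sigma)\in\U$ and
\[
g=\frac{w^2-u^2}{2u}+\frac{u'-w}{\sigma}.
\]
Where $u_a=0$ we have $w_a=0$, and the first term is taken to be $0$. Each $w_a$ lies between $u_a$ and $u'_a$, and $(w_a+u_a)/(2u_a)\le1/\sigma$ when $u_a>0$. This gives the first claim.

If $w_a\ne u'_a$, then $u_a/\sigma=w_a$. So in all cases $u_a(u'_a-w_a)/\sigma\le(u_a'^2-w_a^2)/2$, which gives the second claim.

The tangent inequality on the segment from $u^2$ to $w^2$ gives $v(w)\ge v(u)-B(u)\frac{w^2-u^2}{2u}$. Since $u'\ge w$, Theorem \ref{t:convex}(a) gives $v(u')\ge v(w)-\bar B(u'-w)$ and $\bar B\le B(u)/\sigma$. Together these prove the third claim.
\end{proof}

\begin{theorem}\label{t:safe}
(Safety guarantee) Under Assumptions 1--2 and \eqref{e:err} with any $\kappa\ge1$, every iterate of Algorithm \ref{alg} is safe. The same holds for the gradient variant. The weights in (s1) satisfy $\tilde c(u^\circ)\le c(u^*)+2\epsilon c_0$.
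\end{theorem}

\begin{proof}
Concavity and \eqref{e:err} give $v(u+h)\le v(u)-B(u)h\le\hat v(h)$. So the objective in (s3) majorizes $\tilde c$ and agrees with it at $u(k)$. The same is true of
\begin{equation}
\tilde c(u(k))+\nabla\tilde c(u(k))^Th+\tfrac1{2\eta}\|h\|_Q^2,
\label{e:major}
\end{equation}
which \eqref{e:grad} minimizes over $u(k)+h\in\U$. In both cases $\tilde c(u(k))$ is nonincreasing. This proves safety for $\beta=\infty$. For $\beta<\infty$, we have $ne^{-\beta\nu}\le1/2$, so $\tilde c(u(0))\le2c_0$. Hence $2c_0e^{\beta(v_i-\bar v_i)}\le2c_0$ at every iterate, and $c_0>0$ gives $v_i\le\bar v_i$.

For the last claim, take $u=\sqrt{(1-\epsilon)(u^*)^2+\epsilon u(0)^2}$. Its cost is at most $c(u^*)+\epsilon c_0$. By Theorem \ref{t:convex}(b), $v(u)\le\bar v-\epsilon\nu\one$, so $\Phi(v(u))\le\epsilon c_0$.
\end{proof}

\begin{theorem}\label{t:rate}
(Global exponential convergence) Under Assumptions 1--2 and \eqref{e:err}, suppose that $\delta=8(\kappa-1)^2/\sigma^3<1$. Then Algorithm \ref{alg} satisfies
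\[
c(u(k))\le\frac{c(u^*)+2\epsilon c_0}{1-\delta}+2c_0\Big(1-\frac{(1-\delta)\sigma^3}{16\kappa^2}\Big)^k .
\]
The gradient variant satisfies
\[
c(u(k))\le c(u^*)+2\epsilon c_0+2c_0(1-\eta\sigma^3/4)^k .
\]
\end{theorem}

\begin{proof}
Let $u=u(k)$ and $\Delta_k=\tilde c(u)-\tilde c(u^\circ)$. Take $g$ from Lemma \ref{l:dir} for the pair $(u,u^\circ)$. By \eqref{e:growth}, $\|g\|_Q^2\le2\Delta_k/\sigma^3$.

We test (s3) with $h=t(\kappa g^+-g^-/\kappa)$, where $t=\sigma^3/(4\kappa^2)$. Since $t\kappa\le\sigma$, we have $u+h\in\U$. By \eqref{e:err} and Lemma \ref{l:dir},
\begin{align*}
\hat v(h)&\le v(u)-tB(u)g\le(1-t)v(u)+tv(u^\circ),\\
c(u+h)&\le(1-t)c(u)+tc(u^\circ)\\
&\quad+t(\kappa-1)\|u\|_Q\|g\|_Q+\tfrac12t^2\kappa^2\|g\|_Q^2 .
\end{align*}
The last term is at most $t\Delta_k/4$. By the AM--GM inequality, $(\kappa-1)\|u\|_Q\|g\|_Q\le\Delta_k/2+\delta c(u)/4$. Since the objective in (s3) majorizes $\tilde c$, and $c\le\tilde c$,
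\[
\Delta_{k+1}\le\Delta_k-\tfrac t4\big(\Delta_k-\delta\tilde c(u(k))\big).
\]
So $E_k=\tilde c(u(k))-\tilde c(u^\circ)/(1-\delta)$ obeys $E_{k+1}\le(1-(1-\delta)t/4)E_k$. The first bound follows from $E_0\le2c_0$ and Theorem \ref{t:safe}.

For the gradient variant, test \eqref{e:major} with $h=\frac12\eta\sigma^3g$ and use \eqref{e:invex}. This gives $\Delta_{k+1}\le(1-\eta\sigma^3/4)\Delta_k$.
\end{proof}

The rate of Algorithm \ref{alg} does not depend on $n$, $Q$ or $\beta$. The step-size $\eta$ of the gradient variant may depend on all three. With $\kappa=1$ and $\epsilon=0$, each halving of the bound on the optimality gap takes $O(\sigma^{-3})$ quadratic programs, and $u(k)\to u^*$ by \eqref{e:growth}.

\section{Sharpness results}
\label{s:sharp}

This section is analytical and reports no simulations. We first show which feeders Assumption 2 covers, and then prove that its leading constant cannot be improved.

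\subsection{Results on the range of validity}

For a single line with $\bar v>|z||s|$, the high-voltage solution is safe exactly when
\[
(a_p+u^p)^2+(a_q+u^q)^2\ge\bar v/|z|^2,
\]
where $a_p+\jj a_q=\bar vz/|z|^2-s^0$. This region is the exterior of a disc. When $a_p,a_q\ge0$, the left side is concave in $y$, so the region is convex in $y$.

For general trees, Table \ref{tab} evaluates Assumption 2 when no subtree has a net reactive injection, so that $\theta_q=0$. For example, $\vartheta=0.08$ allows a total voltage change of $8\%$ along each path. It covers any mixture of lines with $0.26\le x/r\le2$, on a tree of any size.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$\vartheta\le$ & $\rho_p\ge$ & $\rho_q\ge$ & Sufficient range of $x_e/r_e$\\
\midrule
0.05 & 0.185 & 0.073 & $[0.08,\ 5.3]$\\
0.06 & 0.254 & 0.115 & $[0.12,\ 3.8]$\\
0.08 & 0.446 & 0.249 & $[0.26,\ 2.0]$\\
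0.09 & 0.580 & 0.352 & $[0.38,\ 1.4]$\\
\bottomrule
\end{tabular}
\caption{Sufficient conditions for Assumption 2 when $\theta_q=0$.}
\label{tab}
\end{table}

\subsection{Results on hardness}

By \eqref{e:simple}, for each $\Gamma>2$, every instance with $\rho\ge\Gamma\vartheta$ and sufficiently small $\vartheta>0$ is convex in $y$. The next theorem is the converse.

\begin{theorem}\label{t:hard}
(Sharp threshold) Fix $0<\Gamma<2$ and $\vartheta_0>0$. Consider the instances of \eqref{e:opf} with rational data that satisfy Assumption 1, $\vartheta\le\vartheta_0$ and $\rho\ge\Gamma\vartheta$. It is NP-hard to decide whether the optimal cost is at most a given number, and the optimal set can consist of $2^{\Omega(n)}$ isolated points. This holds already for feeders of depth two with no loads, a common $x/r$ ratio and a common voltage limit. With a linear cost in place of $c$, it holds for every $\Gamma>0$.
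\end{theorem}

\begin{proof}
Let $d=2$ for the quadratic cost and $d=1$ for the linear cost. We reduce from the NP-complete problem \textsc{Partition} \cite{garey}: given positive rationals $\lambda_1,\dots,\lambda_m$ with sum $1$, decide whether some subset has sum $1/2$.

\emph{Construction.} Fix a rational $\Gamma'>\max(\Gamma,1)$, with $\Gamma'<2$ if $d=2$. Take a rational point $z=r+\jj x$ on the unit circle with $x>0$ and small $r>0$. Put $p=r/\Gamma'$, and let $\varepsilon\in(0,p]$ be rational. These numbers will not depend on the $\lambda_k$, and implied constants depend only on $\Gamma'$.

Bus $1$ is joined to the slack bus by the impedance $\varepsilon z$. Set $\lambda_0=1$. For $k=0,\dots,m$, a leaf with active generation $\lambda_kp$ is joined to bus $1$ by the impedance $z/\lambda_k$. Each leaf $k\ge1$ may curtail a fraction $t_k\in[0,1]$ of its generation, and $t_0=0$. The cost is $C=\sum_{k\ge1}\lambda_kt_k^d$, which has the required form.

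All voltage limits are $1$, and we choose $v_0$ below. Equations \eqref{e:pf} are homogeneous in $(s,S,v,\ell)$, so dividing by $v_0$ restores our normalization without changing $\rho$ or $\vartheta$.

\emph{Power flow.} Let $v_1=w\in[1-p,1+p]$ and $\xi=p(1-t)$. A leaf with curtailed fraction $t$ has squared voltage $\phi$, the root near $1$ of
\[
\phi=w+2r\xi-\xi^2/\phi .
\]
It delivers the power $\lambda_kF(t,w)$ to bus $1$, where $F=\xi-z\xi^2/\phi$. For small $p$, the voltage $\phi$ increases with $w$. Since $\Gamma'>1$, the derivative
\[
\frac{\partial\phi}{\partial\xi}=\frac{2(r-\xi/\phi)}{1-\xi^2/\phi^2}
\]
is positive and $O(p)$. As $\phi=w$ at $\xi=0$, the uncontrolled leaf has the highest voltage. So an action is safe exactly when $w\le\bar w:=1-2rp+p^2$.

The equation of line $1$ is $v_0=\Psi(w,S)$, where
\[
\Psi(w,S)=w-2\varepsilon\ip zS+\varepsilon^2|S|^2/w
\]
and $S=\sum_{k\ge0}\lambda_kF(t_k,w)$. Let $F_0=F(0,\bar w)=p-zp^2$, and choose the rational number $v_0=\Psi(\bar w,\frac32F_0)=1+O(p^2)$. After substituting $S$, the function $\Psi$ equals $w+O(p^2)$ and has derivative $1+O(p^2)$ in $w$. So there is a unique solution $w=1+O(p^2)$, which is continuous in the action. The action is safe exactly when $\Psi\ge v_0$ at $w=\bar w$.

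Each leaf line has $|z_eY_e|=\xi/\phi$ and $L_e=\lambda_k\xi^2/\phi^2$. Line $1$ has $|z_1|\le p$ and $|Y_1|=O(p)$. Hence Assumption 1 holds with $\vartheta=p+O(p^2)$, while $\rho=\Gamma'p$. For small $p$, the instance belongs to the stated class.

\emph{Reduction.} At $w=\bar w$ we have $1/\phi=1+O(p^2t)$. So $H(t)=F(t,\bar w)-(1-t^d)F_0$ satisfies
\[
H(t)=t(1-t)\cdot\begin{cases}-p+2zp^2+O(p^4),&d=2,\\ zp^2+O(p^4),&d=1.\end{cases}
\]
When $d=2$, $\ip z{-p+2zp^2}=(2-\Gamma')p^2>0$. Fix $p$ small. In both cases there are constants $c_1,c_2>0$ with
\[
\ip z{H(t)}\ge c_1t(1-t),\qquad|H(t)|\le c_2t(1-t).
\]
Also $c_3:=\ip z{F_0}=(\Gamma'-1)p^2>0$. Now fix $\varepsilon\le\min\{p,\,c_1/c_2,\,c_3/|F_0|\}$.

At $w=\bar w$ we have $S=\frac32F_0+\Xi$, where
\[
\Xi=(\tfrac12-C)F_0+\sum_{k\ge1}\lambda_kH(t_k).
\]
Safety is therefore equivalent to
\begin{equation}
2\ip z\Xi\le\varepsilon\ip{3F_0+\Xi}{\Xi}/\bar w .
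\label{e:red}
\end{equation}
The right side is at most $\varepsilon|\Xi|$ in absolute value, because $|3F_0+\Xi|=O(p)$. In particular, full curtailment, where $\Xi=-F_0/2$, is safe. With $E=\sum_k\lambda_kt_k(1-t_k)$, inequality \eqref{e:red} implies
\[
c_1E\le2c_3(C-\tfrac12)+c_3|C-\tfrac12| .
\]
So a safe action with $C\le1/2$ has $C=1/2$ and $E=0$. Its $t_k$ are binary and give a partition. Conversely, a partition gives $\Xi=0$, and thus a safe action of cost $1/2$. This proves NP-hardness.

If $m$ is even and $\lambda_1=\dots=\lambda_m$, the optimal set consists of the $\binom m{m/2}$ partitions.
\end{proof}

The optimal set in the last example is disconnected, so no homeomorphic change of variables can make that problem convex. The case $d=1$ shows that light loading and positive sensitivities do not suffice on their own: the curvature of the cost is essential. The reduction gives weak NP-hardness, in agreement with the approximation scheme of \cite{bienstock}.

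\section{Conclusion}
\label{s:end}

We showed that AC overvoltage control with a separable quadratic cost is a convex program in the squared actions, under an explicit loading condition. On radial feeders, the condition is independent of the network size and asymptotically matches the onset of NP-hardness. Under it, the online exponential barrier method is safe at every step and, with an accurate Jacobian, converges globally at an exponential rate.

Our threshold is sharp only as the loading tends to zero, and the cost guarantee requires a small Jacobian error. The exact threshold at finite loading remains open, as do extensions to lower voltage limits and unbalanced networks.

\end{document}
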